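# THE ACCURACY ATTAINABLE IN CONVEX MINIMIZATION WITH POLYNOMIALLY MANY INEXACT GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on $\mathbb R^n$ with a 1-Lipschitz gradient and a minimizer in the unit ball. Suppose that $f$ and $\nabla f$ are evaluated with worst-case error $u=2^{-b}$, in the Euclidean norm. For $n=1$, bisection on the derivative reduces the gradient to $O(u)$ in $O(b)$ evaluations. We show that in $n$ variables, the smallest gradient norm that can be guaranteed with polynomially many evaluations is $u\sqrt{\min\{n,b\}}$, up to a factor $O(\log(nb))$. Accuracy $O(u\sqrt n)$ is achieved by a deterministic bracketing method. The lower bound holds for all randomized methods, with errors that may depend on earlier evaluation points. When $n$ exceeds a fixed power of $b$, and the number $N$ of evaluations exceeds a fixed power of $nb$, the best accuracy is of exact order $u(1+\sqrt{b/\log N})$. In these dimensions, accuracy $O(u)$ requires a number of evaluations exponential in $b$.

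**Key words.** convex minimization, inexact gradient, attainable accuracy, bracketing, randomized method, lower bound

**AMS subject classifications.** 90C25, 90C60, 65Y20

## 1. Introduction

We study how accurately one can solve the problem

$$\min\{f(x):x\in\mathbb R^n\} \tag{1.1}$$

when $f$ and its gradient are known to $b$ bits. Throughout, $f$ is convex, $\nabla f$ has Lipschitz constant 1, and $f$ has a minimizer in the unit ball. The norm $\|\cdot\|$ is Euclidean, logarithms have base 2, and $u=2^{-b}$ with $b\ge4$. An *evaluation* at $x$ returns a number $\tilde f$ and a vector $\tilde g$ with

$$|\tilde f-f(x)|\le u,\qquad \|\tilde g-\nabla f(x)\|\le u. \tag{1.2}$$

The errors are otherwise arbitrary, and they may depend on earlier evaluation points.

A method may use random numbers and unlimited exact arithmetic. At the cost of one more evaluation, we take its output $x$ to be the last point evaluated. The method has *loss* $K\ge1$ if, for every such $f$ and every rule for generating the errors,

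$$\|\nabla f(x)\|\le Ku$$

with probability at least $1/2$.

Our question comes from the line search of Hager and Zhang [9]. They observed that function values locate a minimizer only to about $\sqrt u$, while an interval with opposite slopes at its ends locates it to about $u$. Their experiments indicate that a conjugate gradient method built on this observation also reaches accuracy of order $u$ in many variables. We ask whether any efficient method can guarantee this.

Steepest descent has bounded loss, but its cost is exponential in $b$. Analyses of accelerated and quasi-Newton methods with errors [2, 5, 6, 17, 18] likewise involve a power of the condition number or of the reciprocal accuracy. Cutting plane methods have cost polynomial in $n$ and $b$, and their guarantees for the *function value* are stable under errors [8]. Kerger, Molinaro, Jiang, and Basu [10] transfer function value guarantees to inexact evaluations for arbitrary first order methods. However, an error $O(u)$ in the value bounds the gradient only by $O(\sqrt u)$.

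The usual way to obtain a small gradient is regularization [14], applied recursively as in Allen-Zhu [1] and Foster et al. [7]. This takes one stage for each bit, and every stage adds to the error, so the resulting bound on the loss grows with $b$. Part (a) of our first theorem removes the dependence on $b$.

**THEOREM 1.1.** *There are deterministic methods, using only the computed gradients, that have*

(a) *loss $O(\sqrt n)$ with $O(n^7b^2)$ evaluations;*

(b) *loss $24\sqrt J$ with $O(n^2b^4\,8^{b/J})$ evaluations, for any integer $1\le J\le b$.*

Part (b) is a variant of recursive regularization. We include it because it matches the following lower bound.

**THEOREM 1.2.** *There are absolute constants $c,C>0$ such that, for $N\ge b\ge C$, every randomized method with at most $N$ evaluations and loss $K$ satisfies*

$$K^2\ \ge\ \frac{c}{\log N}\,\min\Big\{\frac{n}{\log N},\ \frac{b}{\log b}\Big\}. \tag{1.3}$$

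*If $n\ge b^C$, then also*

$$K^2\ \ge\ \frac{c\,b}{\log N}. \tag{1.4}$$

Let $K^*(n,b,N)$ be the infimum of the losses attainable with $N$ evaluations.

**COROLLARY 1.3.** *There are absolute constants $c,C>0$ such that, for $b\ge C$ and $N\ge(nb)^C$,*

$$\frac{c\sqrt{\min\{n,b\}}}{\log N}\ \le\ K^*(n,b,N)\ \le\ C\sqrt{\min\{n,b\}}.$$

*If in addition $n\ge b^C$, then $K^*(n,b,N)=\Theta\big(1+\sqrt{b/\log N}\big)$.*

*Proof.* The first assertion follows from (1.3) and Theorem 1.1 with $J=b$. For the second, use (1.4) and take $J=\lceil 6b/\log N\rceil$, so that $8^{b/J}\le\sqrt N$. ∎

Superpolynomial lower bounds are known when only erroneous function values are available; see Singer and Vondrák [16] and Risteski and Li [15]. We know of no published bound of this kind for convex functions when approximate gradients are supplied. With exact gradients, an ellipsoid method would solve the problems constructed here in $O(n^2b)$ evaluations.

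Section 2 gives the two methods. Section 3 describes a rule for deciding which components of a gradient to withhold, and section 4 constructs the functions to which the rule is applied. Theorem 1.2 is proved in section 5.

## 2. Bracketing in several variables

Put $\sigma=8u$. Let $V$ be an affine subspace and let $\phi$ be the restriction of $f$ to $V$. By projecting $\tilde g$, we can evaluate $\nabla\phi$ with error $u$. For $h>0$, the Moreau envelope of $\phi$ is

$$\phi_h(x)=\min_{y\in V}\ \phi(y)+\frac{\|y-x\|^2}{2h}. \tag{2.1}$$

We use the following standard facts [12]. The function $\phi_h$ is convex, and its gradient has Lipschitz constant $1/h$. Moreover, $p=\nabla\phi_h(x)$ if and only if $p=\nabla\phi(x-hp)$, and then $x-hp$ is the minimizer in (2.1).

The first lemma uses an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum [13].

**LEMMA 2.1.** *Given $\Gamma\ge\max\{u,\|\nabla\phi_h(x)\|\}$, one can compute $\nabla\phi_h(x)$ with error at most $2u$ in $O(n^2\log(2(1+h)\Gamma/u))$ evaluations.*

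*Proof.* The minimizer $w$ in (2.1) lies in the ball $\mathcal B\subset V$ with center $x$ and radius $h\Gamma$. Let $v_i$ be the computed gradient of the minimand at a point $y_i\in\mathcal B$. Then $\|v_i\|\le G:=3(1+h)\Gamma$. By strong convexity,

$$v_i^{\mathsf T}(y_i-w)\ge\frac{\|y_i-w\|^2}{h}-u\|y_i-w\|\ge\frac{\|y_i-w\|^2}{2h}-\frac{u^2h}{2}. \tag{2.2}$$

Run the ellipsoid method [8] from $\mathcal B$, or bisection if $\dim V=1$. At a center $y_i\in\mathcal B$, retain the half-space $v_i^{\mathsf T}(y-y_i)\le0$. At any other center, retain a half-space containing $\mathcal B$. Let $\epsilon=u^2/(2G\Gamma)$. After $O(n^2\log(1/\epsilon))$ steps, the volume is less than that of $\epsilon\mathcal B$. For each $y\in\mathcal B$, some point of $(1-\epsilon)y+\epsilon\mathcal B$ has then been cut off. Hence

$$\min_i v_i^{\mathsf T}(y_i-y)\le2\epsilon h\Gamma G=u^2h .$$

If some $v_i=0$, this inequality already holds and we stop early.

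By the minimax theorem, we can find convex weights $\mu_i$ such that $\sum\mu_iv_i^{\mathsf T}(y_i-y)\le u^2h$ for all $y\in\mathcal B$. Taking $y=w$ and using (2.2), we see that $\bar y=\sum\mu_iy_i$ satisfies $\|\bar y-w\|^2\le3u^2h^2$. Return $(x-\bar y)/h$. ∎

We say that $x\in V$ has *type $(a,r)$ in $V$* if there is a point $w\in V$, not necessarily known, with

$$\|w-x\|\le r,\qquad \|\nabla\phi(w)\|\le a.$$

Both methods reduce $r$ by suspending a chain of $m$ points from $x_0=x$. That is, they approximately minimize

$$\Psi(x_1,\dots,x_m)=\sum_{t=1}^m\Big(\phi_h(x_t)+\frac{\|x_t-x_{t-1}\|^2}{2H}\Big).$$

For $1\le t\le m$, define

$$p_t=\nabla\phi_h(x_t),\qquad d_t=\frac{x_{t-1}-x_t}{H},\qquad q_t=d_t-d_{t+1},$$

where $d_{m+1}=0$. Also let $p_0=\nabla\phi(w)$. The vectors $d_t$ and $q_t$ are known exactly, and the gradient of $\Psi$ with respect to $x_t$ is $p_t-q_t$. Inequality (2.3) below is a discrete counterpart of the energy estimates for second order monotone equations [3].

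**LEMMA 2.2.** *Suppose that $x$ has type $(a,r)$, with $a\ge\sigma$ and $0<r\le1$. Let $0<h\le r/a$, $H=2r/\sigma$, and $\theta=H/h$. In $O(n^2m^3\theta^3\log(m\theta/u))$ evaluations, one can find a chain with $\|p_t-q_t\|\le\sigma$ for all $t$. Every such chain satisfies*

$$\frac1m\sum_{t=1}^m\Big(\|p_t\|^2+\big(\|p_t-p_0\|-2\sigma\big)^2\Big)\le\|p_0\|^2+4\sigma^2. \tag{2.3}$$

*Proof.* The point $\hat x=w+hp_0$ satisfies $\nabla\phi_h(\hat x)=p_0$ and $\|\hat x-x\|\le\sigma H$. Since $\theta\ge2a/\sigma\ge2$, it follows that $\|\nabla\phi_h(x)\|\le2\sigma\theta$.

Start with $x_t=x$ for all $t$. By Lemma 2.1, we can maintain estimates $\tilde e_t$ of $e_t=p_t-q_t$ with error at most $\sigma/4$. While some $\|\tilde e_t\|>3\sigma/4$, replace that $x_t$ by $x_t-(h/2)\tilde e_t$. The gradient of $\Psi$ in one block has Lipschitz constant at most $2/h$. Hence each replacement lowers $\Psi$ by at least

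$$\frac h4\big(\|e_t\|^2-\|\tilde e_t-e_t\|^2\big)\ge\frac{3h\sigma^2}{64}.$$

The function $\Psi$ is strongly convex with modulus $1/(Hm^2)$, and its initial gradient has norm at most $2\sqrt m\,\sigma\theta$. The total decrease is therefore at most $2Hm^3\sigma^2\theta^2$, and there are $O(m^3\theta^3)$ replacements. Strong convexity also keeps every $x_t$ within $4m^3\sigma\theta H$ of $x$. Thus Lemma 2.1 applies with $\Gamma=6m^3\theta^2\sigma$. Since $h\le1/\sigma$, the evaluation count follows.

By monotonicity of $\nabla\phi_h$, we have $(p_{t-1}-p_t)^{\mathsf T}d_t\ge0$ for $t\ge2$. Comparing $\hat x$ with $x_1$ gives $(p_0-p_1)^{\mathsf T}d_1\ge-\sigma\|p_1-p_0\|$. We add these inequalities and substitute $d_t=\sum_{k\ge t}q_k$ to obtain

$$\sum_t q_t^{\mathsf T}(p_t-p_0)\le\sigma\|p_1-p_0\|.$$

Consequently, $\sum p_t^{\mathsf T}(p_t-p_0)\le2\sigma\sum\|p_t-p_0\|$. This is equivalent to (2.3), because $2p_t^{\mathsf T}(p_t-p_0)=\|p_t\|^2-\|p_0\|^2+\|p_t-p_0\|^2$. ∎

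*Proof of Theorem* 1.1(b). Take $V=\mathbb R^n$, $m=1$, $a=2\sigma\sqrt J$, and $r_i=\sigma^{i/J}$. The origin has type $(0,r_0)$. Given a point of type $(2\sigma\sqrt{i-1},r_{i-1})$, apply Lemma 2.2 with $r=r_{i-1}$ and $h=r_i/a$. By (2.3), $\|p_1\|\le2\sigma\sqrt i$. The point $x_1-hp_1$ then shows that $x_1$ has type $(2\sigma\sqrt i,r_i)$.

After $J$ stages, the gradient norm is at most $a+\sigma\le24u\sqrt J$. In each stage $\theta\le4\sqrt J\,2^{b/J}$, which gives the count. ∎

To prevent the growth of the gradient bound from stage to stage, we use a long chain. Either one of its points has a small gradient, or some part of the chain is nearly straight. Three consecutive points of a straight part bracket the derivative in that direction, and the direction can be removed from the problem. Set

$$a=10^4\sigma,\qquad m=48\lceil\sqrt n\,\rceil.$$

**ALGORITHM.** *Chain bracketing.* Start with $V=\mathbb R^n$, $x=0$, and $r=1$.

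B0. If $r\le\sigma$ or $V=\{x\}$, return $x$.

B1. Compute a chain by Lemma 2.2 with $h=r/(1200m^2a)$.

B2. If $\|q_t\|\le a-\sigma$ for some $t$, select this $t$ and go to B4.

B3. Select $t$ with $1<t<m$ such that, with $v=d_t/\|d_t\|$,

$$\|d_t\|\ge\frac{ma}4,\qquad \max_{|k-t|\le1}\|q_k\|\le2a,\qquad\|q_t-vv^{\mathsf T}q_t\|\le\frac a2. \tag{2.4}$$

Replace $V$ by $V'=\{y\in V:v^{\mathsf T}(y-x_t)=0\}$.

B4. Set $x=x_t$, divide $r$ by $4m^2$, and go to B0.

*Proof of Theorem* 1.1(a). We show inductively that $x$ has type $(a,r)$ in $V$. This holds initially. It is preserved when B2 succeeds, since then $\|p_t\|\le a$. The rest of the proof has three steps.

I. *The selection in* B3 *is possible.* If B2 fails, then $\|p_t\|>a-2\sigma$ for all $t$. By (2.3), the mean of $(\|p_t-p_0\|-2\sigma)^2$ is at most $4a\sigma$. Therefore

$$\Big(\frac1m\sum_t\|q_t-p_0\|^2\Big)^{1/2}\le3\sigma+2\sqrt{a\sigma}\le\frac a{40}. \tag{2.5}$$

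Divide $1,\dots,m/2$ into consecutive triples. In one of them, all three $q_k$ are within $a/16$ of $p_0$. In particular, $0.9a\le\|p_0\|\le a$. Let $t$ be the middle index of this triple. The vector $d_t/(m-t+1)$ is an average of at least $m/2$ of the $q_k$, so by (2.5) it is within $a/20$ of $p_0$. These estimates imply (2.4).

II. *The type is preserved by* B3. For $|k-t|\le1$, let $w_k=x_k-hp_k$. Then $\nabla\phi(w_k)=p_k$ and $\|p_k\|\le3a$. With $\rho=H\|d_t\|\ge Hma/4\ge12Ha$, we have

$$\|w_{t\mp1}-(x_t\pm\rho v)\|\le3Ha,\qquad\|w_t-x_t\|\le3ha\le Ha. \tag{2.6}$$

Thus $w_{t-1}$ and $w_{t+1}$ lie on opposite sides of $V'$, and $w_{t\mp1}-w_t$ is within $\rho/3$ of $\pm\rho v$. It follows that one of the segments $[w_t,w_{t\mp1}]$ meets $V'$ at a point $y$ with $\|y-w_t\|\le6ha$.

The convex function $\bar\phi(z)=\phi(z)-p_t^{\mathsf T}z$ is minimized over $V$ at $w_t$. Its slope along either segment is at most $6a$. Hence $\bar\phi(y)-\min_V\bar\phi\le36ha^2$.

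We now argue as in the Brøndsted–Rockafellar lemma [4]. Let $w'$ minimize $\bar\phi(z)+\|z-y\|^2/(2304h)$ over $V'$. Then $\|w'-y\|\le288ha$, and the gradient of $\bar\phi|_{V'}$ at $w'$ has norm at most $a/4$. By (2.4), the gradient of $f|_{V'}$ at $w'$ has norm at most $a/4+a/2+\sigma\le a$. Finally,

$$\|w'-x_t\|\le300ha=\frac r{4m^2}.$$

III. *The final gradient is small.* Let $\bar x$ be the output and let $p=\nabla f(\bar x)$. The component of $p$ parallel to the final subspace has norm at most $a+\sigma$.

By (2.3), the mean of $\|q_k\|$ in any stage is at most $2a$. A stage therefore moves $x$ by at most $2m^2aH$. Consider a stage in which B3 removes the direction $v$. Since $H$ is divided by $4m^2$ after each stage, we have $\|\bar x-x_t\|\le Ha$. By (2.6),

$$w_{t\mp1}-\bar x=\pm\rho v+z_\pm,\qquad\|z_\pm\|\le4Ha\le16\rho/m.$$

These points lie in the subspace $V$ of that stage, so monotonicity gives $(p_{t\mp1}-p)^{\mathsf T}(w_{t\mp1}-\bar x)\ge0$. Using both signs, we obtain

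$$|v^{\mathsf T}p|\le4a+16\|p\|/m.$$

The removed directions form an orthonormal basis for the orthogonal complement of the final subspace. Hence

$$\|p\|\le2a+4a\sqrt n+\|p\|/3,$$

and $\|p\|\le9a\sqrt n$. There are $O(b)$ stages, each with $\theta=O(n)$, and the count follows from Lemma 2.2. ∎

## 3. A rule for withholding information

The functions used for the lower bound have $\ell$ blocks of variables, called *levels*. Each level has a target that depends on the preceding levels. The errors in (1.2) will be large enough to conceal $O(\log N)$ targets in each evaluation. Here we decide which ones to conceal.

Number the evaluations $t=1,\dots,N$, where $N\ge2$. Let $\delta_1,\dots,\delta_{\ell+1}$ be pseudometrics on these indices. In the application, $\delta_j(t,t')$ measures how much two evaluation points differ before level $j$. Put $D=3(\lfloor\log N\rfloor+1)$.

**WITHHOLDING RULE.** For $t=1,\dots,N$, do the following.

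W1. Call $t$ *blind* at level $j$ if there is no $t'<t$ at which level $j$ was open and $\delta_j(t,t')<2$.

W2. Let $\alpha_j(t)$ be the largest of $0$ and the numbers $1-\delta_{j+1}(t,t')/30$, where $t'\le t$ is blind at level $j$. Call level $j$ *passed* if $\alpha_j(t)<2/3$.

W3. Define the heights $H_j(t)=\sum_{i<j}(3\alpha_i(t)-1)$ for $1\le j\le\ell+1$.

W4. Declare level $j$ *open* if $H_j(t)\ge D$, or if two later levels are passed and have height at most $H_j(t)+2$. Otherwise, level $j$ is *hidden*.

Thus a target at a low height is disclosed only after two later levels have been passed. Each of those requires an earlier disclosure, and this makes the work grow geometrically.

**LEMMA 3.1.** *Suppose that*

$$\delta_j\le\frac{\delta_{j+1}}{12}+\frac1{4\ell},\qquad1\le j\le\ell. \tag{3.1}$$

*Then, for each $t$, at most $18\log N$ levels are hidden, and $\alpha_j(t)>0$ for at least $\ell/3$ levels.*

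*Proof.* We first record two consequences of (3.1). If $\delta_j(t,t')\le5$, then

$$\delta_i(t,t')\le1\quad\text{for all }i<j. \tag{3.2}$$

In this case, summing (3.1) also gives $\sum_{i\le j}\delta_i(t,t')\le6$. For $t'\le t$, the triangle inequality gives $\alpha_i(t')\le\alpha_i(t)+\delta_{i+1}(t,t')/30$. Hence

$$H_j(t')\le H_j(t)+1\quad\text{if }t'\le t\text{ and }\delta_j(t,t')\le5. \tag{3.3}$$

I. *The cost of opening a level.* We claim that if level $j$ is open at $t$ and $H_j(t)<D+3-3k$, then at least $2^k$ indices $t'\le t$ satisfy $\delta_j(t,t')\le1$. For $k=0$, take $t'=t$.

Let $k\ge1$. Then $H_j(t)<D$, so there are passed levels $j_2>j_1>j$ of height at most $H_j(t)+2$. Since $\alpha_{j_2}(t)<1$, the index $t$ is not blind at $j_2$. Thus $j_2$ was open at some $t_2<t$ with $\delta_{j_2}(t,t_2)<2$. By (3.3), $H_{j_2}(t_2)\le H_j(t)+3$. The induction hypothesis supplies $2^{k-1}$ indices, none later than $t_2$, within $\delta_{j_2}$-distance 3 of $t$. Let $t^*$ be the earliest of them.

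By (3.2), $\delta_{j_1+1}(t,t^*)\le3$ and $\delta_{j_1}(t,t^*)\le1$. If $t^*$ were blind at $j_1$, then $\alpha_{j_1}(t)\ge0.9$, which is false. Hence $j_1$ was open at some $t_1<t^*$ with $\delta_{j_1}(t,t_1)\le3$. By (3.3) and induction, there are $2^{k-1}$ indices, none later than $t_1$, within $\delta_{j_1}$-distance 4 of $t$.

The two collections are disjoint because $t_1<t^*$. By (3.2), both lie within $\delta_j$-distance 1 of $t$. This proves the claim.

II. *All heights are nonnegative.* Otherwise, fix $t$ and take the first $j$ with $H_{j+1}(t)<0$. Then $H_j(t)<1$, and $t$ is not blind at $j$. By (3.3), level $j$ was open at an earlier evaluation, with height less than 2. Step I with $k=D/3$ gives more than $N$ indices, a contradiction. In particular, $H_{\ell+1}(t)\ge0$, so $\sum_j\alpha_j(t)\ge\ell/3$.

III. *Few levels are hidden.* Fix $t$. The height increments are at least $-1$, and they are at least 1 at levels that are not passed. Suppose that levels $i<i'$ both have height in $[\nu,\nu+1)$. We claim that some level in $[i,i')$ is passed and has height less than $\nu+2$. If $i'-1$ is passed, it is such a level. If not, then $H_{i'-1}<\nu$, and we take a level between $i$ and $i'-1$ at which the height crosses below $\nu$.

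It follows that if four levels have height in $[\nu,\nu+1)$, then the first of them is open. Hidden levels have height in $[0,D)$, so there are at most $3D\le18\log N$ of them. ∎

## 4. A family of convex functions

We need targets that change unpredictably when an earlier level changes. Such a dependence is not convex. We will see that it becomes convex when the levels are given geometrically separated scales.

The parameters are positive integers $\ell,s,q$. Each level has a variable $z_j\in\mathbb C^{2^sq}$, with coordinates indexed by $\omega\in\{0,1\}^s$ and $1\le p\le q$. We regard this space as real Euclidean, with inner product $\langle\cdot,\cdot\rangle$. The total dimension is $n_0=2^{s+1}q\ell$. The levels are divided into consecutive *groups* of $s$. The choice $s=1$ will give (1.3), while $s\approx\log b$ will give (1.4). Set

$$B=30,\qquad\gamma=\lceil C_*\log n_0\rceil,\qquad e_j=j+\gamma\lceil j/s\rceil.$$

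In sections 4 and 5, $C$ denotes absolute constants that may change from line to line. Since $2^s\le n_0$, the absolute constant $C_*$ can be chosen so that each quantity $C^sn_0^32^{-\gamma}$ below is as small as required. We assume that $\ell$ exceeds a sufficiently large absolute constant.

We fix three auxiliary functions.

- Let $S(z)=\varsigma(\|z\|)z/\|z\|$, where $\varsigma$ is $C^2$, $\varsigma(r)=r$ for $r\le1$, $\varsigma\le2$, $0\le\varsigma'\le1$, and $|\varsigma''|\le1$. Then $\|S\|\le2$, the matrix $S'$ is symmetric with norm at most 1, and $\|S''[v,v]\|\le2\|v\|^2$.
- Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0.01]$, and equal to 0 on $[0.02,\infty)$.
- Let $\psi$ be smooth and zero outside $(-1,1)$, with $\sum_{k\in\mathbb Z}\psi(t-k)^2=1$. For a vector argument, $\psi$ denotes the product over the coordinates. An empty product is 1.

For $j=1,\dots,\ell$, define recursively

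$$y_j=S(z_j),\qquad c_j=T_j(Y_j),\qquad\pi_j=\langle c_j,y_j\rangle,\qquad\beta_j=\chi(\pi_j).$$

Here $c_j$ is the target and $Y_j=(P_j,R_j)$ is its *address*. The vector $P_j$ lists the numbers $B^{e_j-e_i}\beta_i$ for the levels $i<j$ in the group of $j$. The vector $R_j$ lists the real coordinates of $B^{e_j-e_i}y_i$ for the levels $i$ in earlier groups. We define $Y_{\ell+1}$ by the same rule.

The maps $T_j$ are random. Take independent standard normal variables $\xi_{j,k,k',p}$, indexed by the integer points $(k,k')$ of the address space, and put

$$X_{j,k,p}(R)=\sum_{k'}\xi_{j,k,k',p}\,\psi(R-k'),$$

$$T_j(P,R)_{\omega,p}=\frac1{4\sqrt q}\sum_{k\equiv\omega\ (\mathrm{mod}\ 2)}\psi(P-k)\exp\big(3\mathrm iX_{j,k,p}(R)\big). \tag{4.1}$$

In the congruence, $k$ is padded with zeros to length $s$. Each sum in (4.1) has at most one nonzero term, so $\|T_j\|=1/4$. Each $X_{j,k,p}(R)$ is standard normal. The value $T_j(Y)$ involves only the variables with $\|Y-(k,k')\|_\infty<1$.

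**LEMMA 4.1.** *There is an event $\mathcal E_1$ of probability at least $0.9$ on which the following holds for all $j\le\ell$ and $\|Y\|_\infty\le2B^{e_\ell}$. A first or second partial derivative of $T_j$ that involves $\nu$ differentiations in $R$ has norm at most $Cn_0^{2\nu}$. For $\nu=0$, the bound holds surely.*

*Proof.* Since $\sum_k\psi(t-k)^2=1$, any fixed partial derivative of the vector $(\psi(P-k))_k$ of order at most three has Euclidean norm at most $C$, in every dimension. This settles the case $\nu=0$. For the other cases, it is enough to bound the first and second partial derivatives of the $X_{j,k,p}$ by $n_0^2$.

Place a grid of mesh $4^{-n_0}$ on the box. The derivatives at the grid points, together with the relevant variables $\xi$, form a collection of $\exp(O(n_0^3))$ centered normal variables of variance at most $C$. With probability at least $0.9$, all are bounded by $n_0^2/2$. At most $2^{n_0}$ terms contribute to $X_{j,k,p}$ at any point, so its derivatives of order at most three are then bounded by $C2^{n_0}n_0^2$. The mean value theorem extends the required bound from the grid to the box. ∎

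Let $A$ be a large absolute constant, and set $M=100A^2$ and $\lambda_j=2M^{e_\ell-e_j}$. For $\tau>0$, define

$$f(x)=\tau^2\sum_{j=1}^\ell\lambda_j\Big(\frac12\|z_j\|^2-\pi_j\Big),\qquad x_j=\tau\lambda_jz_j. \tag{4.2}$$

To describe the gradient, fix a point and a group. For $j$ in the group, write $F_j(P)=\langle T_j(P,R_j),y_j\rangle$, so that $\pi_j=F_j(P_j)$. Let $L$ be the strictly lower triangular matrix, indexed by the group, with entries

$$L_{ji}=B^{j-i}\,\partial_iF_j(P_j)\,\chi'(\pi_i).$$

Define the scalars

$$\kappa_j=\sum_kM^{j-k}\big[(I-L)^{-1}\big]_{kj}.$$

We have $|L_{ji}|\le CB^{j-i}$. If $A$ is large enough, forward substitution gives $|[(I-L)^{-1}]_{kj}|\le A^{k-j}$ for $k\ge j$. Hence $|\kappa_j-1|\le0.1$.

**LEMMA 4.2.** *On $\mathcal E_1$, the eigenvalues of $\nabla^2f$ lie in $[1/(4\lambda_1),1]$, and*

$$\Big\|\frac1\tau\nabla_{x_j}f-\big(z_j-\kappa_jS'(z_j)c_j\big)\Big\|\le\frac1\ell. \tag{4.3}$$

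*Proof.* Differentiate along a line in $z$-space with direction $v$. For a function $Q$ on this line, write $[Q]=\max\{\|Q'\|,\|Q''\|^{1/2}\}$. The chain rule and Lemma 4.1 give

$$[\beta_j]\le C\big([c_j]+\|v_j\|\big),$$

$$[c_j]\le C\sum_{\substack{i<j\\ \text{same group}}}B^{j-i}[\beta_i]+Cn_0^3\sum_{\substack{i<j\\ \text{earlier group}}}B^{e_j-e_i}\|v_i\|.$$

We claim that

$$[c_j]\le W_j:=\sum_{i<j}A^{e_j-e_i}\|v_i\|. \tag{4.4}$$

Observe that $W_i+\|v_i\|\le A^{e_i-e_j}W_j$ for $i<j$. By induction, the first term in the bound for $[c_j]$ is at most $C\sum_{d\ge1}(B/A)^dW_j\le W_j/2$. The second is at most $Cn_0^32^{-\gamma}W_j\le W_j/2$. This proves (4.4).

It follows that

$$|\pi_j''|\le\tfrac12\|v_j\|^2+2W_j\|v_j\|+2W_j^2.$$

Since $A/\sqrt M=1/10$, we have $\sqrt{\lambda_j}\,W_j\le\sum_{i<j}10^{i-j}\sqrt{\lambda_i}\,\|v_i\|$. Young's convolution inequality gives $\sum\lambda_jW_j^2\le\frac1{81}\sum\lambda_j\|v_j\|^2$. Therefore

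$$\sum\lambda_j|\pi_j''|\le\Big(\frac12+\frac29+\frac2{81}\Big)\sum\lambda_j\|v_j\|^2\le\frac34\sum\lambda_j\|v_j\|^2.$$

In the variables $x$, the second derivative of $f$ in a direction $w$ thus lies between $\frac14\sum\|w_j\|^2/\lambda_j$ and $2\sum\|w_j\|^2/\lambda_j$. The eigenvalue bounds follow from $2\le\lambda_j\le\lambda_1$.

Within a group, with the earlier groups fixed,

$$d\pi_k=\langle c_k,dy_k\rangle+\sum_iL_{ki}\,d\pi_i.$$

The group of $j$ therefore contributes exactly $z_j-\kappa_jS'(z_j)c_j$ to $\tau^{-1}\nabla_{x_j}f$. By (4.4), the later groups contribute at most $2\sum_{e>\gamma}(A/M)^e\le1/\ell$. ∎

**LEMMA 4.3.** *Suppose that the functions $F_j$ of one group are replaced by others of the same form, differing from them by at most $\epsilon$. Then each $\pi_j$ in the group changes by at most $C^s\epsilon$. If the first partial derivatives also differ by at most $\epsilon$, then each $\kappa_j$ changes by at most $C^s\epsilon$.*

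*Proof.* The absolute changes $\Delta_j$ in the $\pi_j$ satisfy $\Delta_j\le\epsilon+C\sum_{i<j}B^{j-i}\Delta_i$, where the sum is over the group. Induction gives $\Delta_j\le C^s\epsilon$. Under the second hypothesis, the entries of $L$ change by at most $C^s\epsilon$, because $F_j$ and $\chi$ have bounded first and second derivatives. Now use

$$(I-L)^{-1}-(I-\tilde L)^{-1}=(I-L)^{-1}(L-\tilde L)(I-\tilde L)^{-1}$$

and the bound $A^s$ for the entries of both inverses. ∎

## 5. Lower bounds for randomized methods

We use McDiarmid's inequality [11] in the following form. Suppose that a function of independent random elements changes by at most $\epsilon_p$ when the $p$th element is changed. Then it differs from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum\epsilon_p^2)$.

*Proof of Theorem* 1.2. There are five steps.

I. *Parameters.* Let $C_0$ be a large absolute constant, and let $c_0$ be a small one, chosen last. For (1.3), take

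$$s=1,\qquad\ell=\Big\lfloor c_0\min\Big\{\frac n{\log N},\frac b{\log b}\Big\}\Big\rfloor,\qquad\eta=10^{-3}.$$

For (1.4), take

$$s=\lceil\log b\rceil,\qquad\ell=\lfloor c_0b\rfloor,\qquad\eta=\frac1{\ell C_0^s}.$$

In both cases, put

$$q=\lceil C_0^s\eta^{-2}\log N\rceil,\qquad\tau=\frac u{2\sqrt{\log N}}.$$

Since $K\ge1$, we may assume that $\ell/\log N$ exceeds a large constant. Otherwise the assertion holds for small $c$.

We have $n_0=O(\ell\log N)$ in the first case and $n_0\le b^{O(1)}$ in the second. In both, $\gamma=O(\log b)$. With suitable constants, it follows that $n_0\le n$ and $M^{e_\ell}\le2^{b/2}$. Any variables beyond the first $n_0$ enter $f$ through half their squared norm, which is evaluated exactly.

On $\mathcal E_1$, Lemma 4.2 shows that $f$ is strongly convex with a 1-Lipschitz gradient. Its minimizer has norm at most $4\lambda_1\|\nabla f(0)\|\le4\lambda_1\tau\sqrt\ell\le1$. Thus $f$ belongs to our class.

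II. *The answers.* For the function value, we return (4.2) with the terms $\pi_j$ omitted. The error is at most $\tau^2\lambda_1\le u$, and the answer does not depend on the variables $\xi$.

For the gradient, we maintain a set of *exposed* variables $\xi$, initially empty. At evaluation $t$, let $\hat\pi_j$ and $\hat\kappa_j$ be the means of $\pi_j$ and $\kappa_j$ over the unexposed variables, with the evaluation point held fixed. Let $\hat Y_j(t)$ be the address formed with $\chi(\hat\pi_i)$ in place of $\beta_i$. Apply W1–W4 with

$$\delta_j(t,t')=\|\hat Y_j(t)-\hat Y_j(t')\|_\infty,$$

and return the blocks

$$\tilde g_j=\begin{cases}\tau\big(z_j-\hat\kappa_jS'(z_j)T_j(\hat Y_j)\big)&\text{if }j\text{ is open},\\ \tau z_j&\text{if }j\text{ is hidden}.\end{cases} \tag{5.1}$$

At each open level, expose all variables that enter $T_j(\hat Y_j)$.

The evaluation point and the set of variables to be exposed next are determined by the random numbers of the method and the values already exposed. Conditional on these, the unexposed variables therefore remain independent and standard normal.

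III. *The means are accurate.* Condition on the past, and collect the unexposed variables into $q$ independent families according to the index $p$. Fix a group of levels. Let $y_{j,p}$ be the part of $y_j$ with index $p$. By (4.1), changing family $p$ changes $F_j$ and its first partial derivatives by at most $C\|y_{j,p}\|/\sqrt q$. By Lemma 4.3, it changes each $\pi_j$ and $\kappa_j$ of the group by at most

$$\epsilon_p=\frac{C^s}{\sqrt q}\sum_{k\text{ in the group}}\|y_{k,p}\|.$$

Since $\|y_k\|\le2$, we have $\sum\epsilon_p^2\le C^s/q$. For large $C_0$, McDiarmid's inequality now has two consequences. First, the conditional mean of $|\pi_j-\hat\pi_j|$ is at most $\eta$. Second, since $\ell\le N$, the event

$$\mathcal E_2:\quad|\pi_j-\hat\pi_j|\le\eta\ \text{ and }\ |\kappa_j-\hat\kappa_j|\le\eta\quad\text{for all }j\text{ and }t$$

has probability at least $0.9$. On $\mathcal E_2$,

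$$\max\big\{\|Y_j-\hat Y_j\|_\infty,\ \|c_j-T_j(\hat Y_j)\|,\ |\kappa_j-\hat\kappa_j|\big\}\le\frac1{8\ell}. \tag{5.2}$$

Indeed, the left side is zero if $s=1$, and it is at most $C^s\eta$ otherwise.

Suppose that $t$ is blind at level $j$. Then no variable entering $T_j(\hat Y_j)$ has been exposed. The mean of $\exp(3\mathrm iX)$ for a standard normal $X$ is $e^{-9/2}$. Hence the conditional mean of $\langle T_j(\hat Y_j),y_j\rangle$ is at most $e^{-9/2}/2<0.006$. Replacing $\hat Y_j$ by $Y_j$ changes this mean by at most $C^s\eta$, and not at all if $s=1$. Therefore

$$\hat\pi_j(t)\le0.01\quad\text{whenever }t\text{ is blind at }j. \tag{5.3}$$

IV. *The withholding rule applies.* Assume that $\mathcal E_1$ and $\mathcal E_2$ hold. If $j$ and $j+1$ are in the same group, then $\delta_{j+1}\ge B\delta_j$, which gives (3.1).

Suppose that $j+1$ begins a new group, and put $\delta=\delta_{j+1}(t,t')$. For each $i$ in the group of $j$, the coordinates of $y_i$ and $R_i$ at the two points differ by at most $B^{-\gamma}\delta$. By Lemma 4.1, the functions $F_i$ differ by at most $Cn_0^3B^{-\gamma}\delta$. Lemma 4.3 and the choice of $C_*$ give

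$$\|Y_j(t)-Y_j(t')\|_\infty\le\frac\delta{3000},\qquad|\pi_j(t)-\pi_j(t')|\le\frac\delta{3000}. \tag{5.4}$$

Together with (5.2), this proves (3.1) in the remaining case.

By (4.3) and (5.2), the error in (5.1) is at most $2\tau/\ell$ at an open level and at most $\tau/3$ at a hidden level. Lemma 3.1 yields

$$\|\tilde g-\nabla f\|^2\le\tau^2(4/\ell+2\log N)\le u^2.$$

Thus all $N$ answers satisfy (1.2).

V. *The true gradient remains large.* Continue to assume $\mathcal E_1$ and $\mathcal E_2$. If $\alpha_j(t)>0$, then $\delta_{j+1}(t,t')<30$ for some $t'$ that is blind at $j$. We claim that $\pi_j(t)\le0.03$.

If $j+1$ is in the group of $j$, then (5.3) and $B=30$ imply $\chi(\hat\pi_j(t))>0$. Hence $\hat\pi_j(t)<0.02$, and the claim follows. Otherwise, (5.3) and (5.4) give $\pi_j(t)\le0.01+\eta+0.01$.

Consider such a level. If $\|z_j\|\le1$, then $y_j=z_j$ and $S'(z_j)=I$. Taking the inner product with the unit vector $4c_j$ gives

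$$\|z_j-\kappa_jS'(z_j)c_j\|\ge\kappa_j/4-4\pi_j\ge0.1.$$

If $\|z_j\|>1$, the left side is at least $1-\kappa_j/4>0.1$. By (4.3), $\|\nabla_{x_j}f\|\ge\tau/20$ in either case. Lemma 3.1 provides at least $\ell/3$ such levels, so

$$\|\nabla f\|\ge\frac\tau{20}\sqrt{\frac\ell3}\ge\frac u{70}\sqrt{\frac\ell{\log N}} \tag{5.5}$$

at every evaluated point.

The event $\mathcal E_1\cap\mathcal E_2$ has probability at least $0.8$. Hence there is a fixed realization of the $\xi$ in $\mathcal E_1$ for which $\mathcal E_2$ has probability at least $0.8$ over the random numbers of the method. For the corresponding $f$, return (5.1) whenever it satisfies (1.2), and return the exact gradient otherwise. This rule always obeys (1.2), and it agrees with (5.1) on $\mathcal E_2$. Thus (5.5) holds at the output with probability at least $0.8$. The two choices of $\ell$ give (1.3) and (1.4). ∎

## 6. Conclusions

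Bracketing by slopes extends to convex functions of $n$ variables. It gives gradient norm $O(u\sqrt n)$ with polynomially many evaluations, however small $u$ may be. Some loss is unavoidable, even for randomized methods. With a polynomial budget, the optimal number of bits lost is

$$\tfrac12\log\min\{n,b\}+O(\log\log(nb)).$$

These results concern worst-case errors and methods that use only function values and gradients. The difficult functions are very ill conditioned, and our constants are too large to give a useful bound in double precision. There is therefore no conflict with the experiments in [9]. Two questions remain open: whether the logarithmic gap in the first part of Corollary 1.3 can be closed, and whether the randomized lower bounds persist when the error must be a function of $x$ fixed in advance.
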